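# Optimal designs for cokriging models that do not reduce to kriging

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines exact optimal designs for collocated cokriging when the secondary variables improve the prediction. Dasgupta, Mukhopadhyay and Keith proved that the equispaced design is G- and I-optimal for bivariate models that reduce to kriging of one Ornstein–Uhlenbeck process. We remove both the reduction and the exponential covariance. For a family containing all isotropic Gauss–Markov vectors, and all half-integer Matérn processes observed with their derivatives, the equispaced design is uniquely optimal at every sample size. It minimizes the maximum prediction variance and the integral of every increasing convex function of that variance, in simple and ordinary cokriging. The conclusion extends to arbitrary priors and to separable models on grids of any dimension. For every nondegenerate stationary Gauss–Markov vector, the same optimality holds whenever the spacing is below a threshold depending only on the model. Counterexamples show that the main hypotheses cannot be dropped.

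## 1 Introduction

Cokriging predicts a *primary variable* from its own measurements together with those of correlated *secondary variables*. Along a river, several chemical indicators may be driven by a few common sources, each with its own range of dependence. In a computer experiment, the code may return derivatives along with the response. In both settings the experimenter must decide where to measure.

Designs for such models have mostly been obtained numerically; see Li and Zimmerman (2015). The closest exact result is due to Dasgupta, Mukhopadhyay and Keith (2022). They take two variables on an interval, an exponential covariance for the primary variable, and a cross-covariance proportional to it. With the end points fixed, they prove that the equispaced design minimizes the maximum and the integrated prediction variance. They also allow independent priors on the two covariance parameters, with the decay rate bounded away from zero and infinity. Under their proportionality condition the secondary variable receives zero weight, so the design problem is univariate.

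In this article we treat models in which the secondary variables do receive weight. The contributions are as follows.

1. For a family of *real-root models*, with any number of variables and arbitrarily high smoothness, making the gaps more even improves all increasing convex criteria at once (Theorem 5.1). The equispaced design is therefore uniquely optimal, also under any prior (Theorem 5.2). The design theorems of Dasgupta et al. (2022) concern the case of one factor of order one.
2. For every Markov cokriging model, the equispaced design is exactly optimal for all these criteria once the spacing is small enough, whatever the length of the interval (Theorem 5.3).
3. The first result extends to grids in any dimension (Theorem 5.4).
4. Equispacing can fail for oscillating covariances, non-convex criteria, non-Markov models and polynomial trends (Theorem 5.5).

Several exact results are known for a single response. Baldi Antognini and Zagoraiou (2010) proved I-optimality of equispacing for the Ornstein–Uhlenbeck process. Baran et al. (2015) and Dasgupta et al. (2024) obtained I- and G-optimal grids for the two-dimensional Ornstein–Uhlenbeck sheet. Santin (2022) treated Brownian bridge kernels. Recently, Dette and Solinus (2026) found explicit designs with free end points for several scalar Markov kernels with known mean, and showed that their criteria factorize for separable covariances.

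For vector processes, Sikolya and Baran (2020) reported numerical examples in which equispacing is not I-optimal for a complex Ornstein–Uhlenbeck process. Antunes and Hespanha (2023) proved optimality of even sampling in a control problem where only past samples are used. Designs with derivative observations were studied for estimating a regression coefficient by Wahba (1971), Hájek and Kimeldorf (1974) and Eubank et al. (1982).

We take the use of Green functions from the regression literature, and the use of majorization from Baldi Antognini and Zagoraiou and from Dasgupta et al. The main new step is to show that the prediction variance is supermodular in the distances to the two neighbouring sites. This replaces the closed formulas on which the exponential case rests.

Sections 2 and 3 introduce the models and covariance functions. Section 4 describes the prediction variance within a gap, and Section 5 gives the optimal designs. An illustration and concluding remarks follow in Sections 6 and 7. The longer calculations are in the appendices.

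## 2 Markov cokriging models and their estimation

Let $X(x)\in\mathbb R^q$ be the stationary solution of

$$dX=AX\,dx+B(\beta\,dx+dW),\tag{1}$$

where $W$ is an $r$-dimensional standard Brownian motion and $\beta\in\mathbb R^r$. We assume that the eigenvalues of $A$ have negative real parts, that $B$ has rank $r$, and that

$$Q(d)=\int_0^d e^{Au}BB^Te^{A^Tu}\,du$$

is positive definite for $d>0$. Then $X(x)$ has covariance $\Sigma=Q(\infty)$ and mean $-A^{-1}B\beta$. After centring, these are the mean-square continuous stationary Gauss–Markov vectors with nonsingular prediction errors (Doob, 1944).

The primary variable is $Z_1=c^TX$, with $c\ne0$. At each site we record an invertible linear transformation of $(X,U)$. The process $U$, which may be absent, is uncorrelated with $X$, and its mean is known or depends on parameters unrelated to $\beta$. We call this a *Markov cokriging model*. In a linear unbiased predictor, the term involving $U$ has a fixed mean and only adds variance, so we disregard $U$ from now on.

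The sites are $0=x_1<\dots<x_n=L$. A design is written $\xi=(d_1,\dots,d_{n-1})$, where $d_i=x_{i+1}-x_i$. The equispaced design $\xi^*$ has all gaps equal to $h=L/(n-1)$.

### 2.1 Simple cokriging

Here $\beta$ is known and may be taken to be zero. Let $\mathbf K$ be the covariance matrix of the data, and let $\sigma_0$ be their covariance with $Z_1(x)$. The mean squared prediction error is

$$MSPE_{sck}(x)=\operatorname{Var}Z_1-\sigma_0^T\mathbf K^{-1}\sigma_0 .$$

### 2.2 Ordinary cokriging

Here $\beta$ is unknown. When $r=q$, this leaves all $q$ means free. When $X$ consists of a response and its derivatives, it leaves the mean of the response free.

Write the mean of the data as $\mathbf F\beta$ and put $\Omega(\xi)=\mathbf F^T\mathbf K^{-1}\mathbf F$. Let $\rho^T\beta$ be the mean error of the simple cokriging predictor built for $\beta=0$. Then (Chilès and Delfiner, 2012, Chapter 5)

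$$MSPE_{ock}(x)=MSPE_{sck}(x)+\rho^T\Omega(\xi)^{-1}\rho.\tag{2}$$

Both variances depend only on first and second moments, so Gaussianity is only a convenience.

## 3 Multivariate covariance functions

Let $p$ be a real monic polynomial of degree $m$ whose zeros have negative real parts. A *factor* is a stationary solution $Y$ of $p(\partial)Y=\beta+\dot W$. Its state $(Y,Y',\dots,Y^{(m-1)})$ satisfies (1) with $r=1$.

A *real-root model* is a Markov cokriging model in which $X$ consists of the states of independent factors $Y_1,\dots,Y_K$, each polynomial $p_k$ has only real zeros, and

$$Z_1=\sum_{k=1}^K\ell_kY_k .$$

Table 1 lists three subfamilies.

| | Covariance | Specification | Reduces to kriging |
|---|---|---|---|
| A | Proportional or generalized Markov-type, exponential primary variable | $K=1$, $p_1=z+\theta$ | Yes |
| B | $\sum_{k=1}^q t_kt_k^Te^{-\theta_k\lvert u\rvert}$, with $t_1,\dots,t_q$ a basis of $\mathbb R^q$ | $K=q$, $p_k=z+\theta_k$ | Not in general |
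| C | Matérn of smoothness $m-\frac12$, with $m-1$ derivatives | $K=1$, $p_1=(z+\theta)^m$ | No, if $m\ge2$ |

*Table 1. Some real-root models.*

Row A is the setting of Dasgupta et al. (2022). There the cross-covariance is $\lambda$ times the covariance of $Z_1$ for some constant $\lambda$, and we take $U=Z_2-\lambda Z_1$. Row B is the linear model of coregionalization with $q$ exponential factors. It does not reduce to kriging when $Z_1$ loads on two factors with different rates, because these factors receive different kriging weights.

Row B contains every isotropic model of the form (1). Indeed, the covariance at lag $u\ge0$ is $e^{Au}\Sigma$, and isotropy makes it symmetric. Hence $\Sigma^{-1/2}A\Sigma^{1/2}$ is symmetric, and diagonalizing it orthogonally splits $\Sigma^{-1/2}X$ into independent Ornstein–Uhlenbeck processes.

## 4 Reduction of the cokriging variance to a single gap

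Consider a point at distances $a$ and $b$ from its left and right neighbouring sites, and put $d=a+b$. Define

$$g(u)=B^Te^{A^Tu}c,\qquad E=\{s\mapsto B^Te^{-A^Ts}\lambda:\lambda\in\mathbb R^q\}.$$

Let $\Pi$ be the orthogonal projection onto $E$ in $L^2([0,d];\mathbb R^r)$, and set

$$\zeta=(I-\Pi)\big[1_{[0,a]}\,g(a-\cdot)\big],\qquad v(a,b)=\int_0^d|\zeta|^2,\qquad \rho(a,b)=\int_0^d\zeta .$$

Define the symmetric matrix $J(d)$ by $\beta^TJ(d)\beta=\|\Pi\beta\|^2$, viewing $\beta$ as a constant function. These definitions give

$$|\rho(a,b)|^2\le d\,v(a,b),\qquad 0\le J(d)\le dI.\tag{3}$$

**Lemma 4.1.** *In a Markov cokriging model, at $x=x_i+a=x_{i+1}-b$,*

$$MSPE_{sck}(x)=v(a,b),\qquad MSPE_{ock}(x)=v(a,b)+\rho(a,b)^T\Omega(\xi)^{-1}\rho(a,b).$$

*Moreover, $\Omega(\xi)=\Omega_0+\sum_iJ(d_i)$, where $\Omega_0=(A^{-1}B)^T\Sigma^{-1}A^{-1}B$ is positive definite.*

*Proof.* The data are equivalent to the independent vectors $X(0)$ and $\varepsilon_i=X(x_{i+1})-e^{Ad_i}X(x_i)$. The linear functionals of $\varepsilon_i$ are the integrals

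$$\int_0^{d_i}f(s)^T\big(\beta\,ds+dW(x_i+s)\big),\qquad f\in E.$$

Taking an orthonormal basis of $E$ shows that $\varepsilon_i$ contributes $J(d_i)$ to $\Omega$. The vector $X(0)$ contributes $\Omega_0$.

The variable $Z_1(x)-c^Te^{Aa}X(x_i)$ is the same kind of integral, with $f=1_{[0,a]}g(a-\cdot)$. It is independent of $X(0)$ and of $\varepsilon_j$ for $j\neq i$. The simple cokriging error is therefore the integral with $f=\zeta$, which has variance $v$ and mean $\rho^T\beta$. Now apply (2). ∎

The next lemma describes short gaps. Its proof is in Appendix A.

**Lemma 4.2.** *In a Markov cokriging model, $v$ and $\rho$ are continuous on $[0,\infty)^2$ and vanish on the axes, and $v$ is strictly increasing in each variable on $(0,\infty)^2$. There are an odd integer $\gamma\ge1$, a function $V>0$ and a matrix function $R$, both real analytic on $[0,1]^2$, such that*

$$v=\tau^\gamma d^\gamma\,V(t,d),\qquad \rho\rho^T=\tau^\gamma d^{\gamma+1}R(t,d)$$

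*at $(a,b)=(td,(1-t)d)$ for $d\le1$, where $\tau=t(1-t)$. Also, $J$ is real analytic on $[0,1]$, with $J(0)=0$ and $J'(0)=I$.*

For a single factor, gaps of every length can be handled. Put $\mathcal L=p(-\partial)p(\partial)$, and let $w_d$ solve

$$\mathcal Lw_d=0,\qquad w_d^{(j)}(0)=\delta_{j,m-1},\qquad w_d^{(j)}(d)=0\qquad(0\le j<m).$$

Write $\bar w(d)=\int_0^dw_d$ and $\kappa(d)=(-1)^mw_d^{(m)}(d)$.

**Lemma 4.3.** *For a single factor with $Z_1=Y$,*

$$\partial_av=w_d(a)^2,\qquad \partial_bv=w_d(b)^2,\qquad \partial_a\rho=p(0)\,w_d(a)\,\bar w(d),\tag{4}$$

$$J'(d)=1-p(0)^2\bar w(d)^2,\qquad \partial_dw_d(x)=\kappa(d)\,w_d(d-x).\tag{5}$$

*If the zeros of $p$ are real, then $\partial_av$ and $\partial_a\rho$ are positive and strictly increasing in $b$ for $a,b>0$, and $J$ is concave.*

*Proof.* The identities are proved in Appendix B. Suppose that the zeros are real. Applying Rolle's theorem to one first-order factor of $\mathcal L$ at a time shows that a nonzero solution of $\mathcal Lw=0$ has at most $2m-1$ real zeros, counted with multiplicity.

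The function $w_d$ already has $m-1$ zeros at $0$ and $m$ at $d$. So it is positive on $(0,d)$ and its zero at $d$ has order exactly $m$, which gives $\kappa(d)>0$. By (5), $w_d(a)$ and $\bar w(d)$ are strictly increasing in $d$. Since $p(0)>0$, the claims follow from (4) and (5). ∎

## 5 Optimal designs

Let $\psi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. We consider the criteria

$$SMSPE(\xi)=\max_{x\in[0,L]}MSPE(x),\qquad \Psi_\psi(\xi)=\int_0^L\psi\big(MSPE(x)\big)\,dx .$$

The first defines G-optimality, and $\psi(u)=u$ gives I-optimality. Other choices give the $L^s$ norms of the prediction variance for $s\geq1$, and its integrated excess over any tolerance.

Call a design *universally optimal* if it minimizes $SMSPE$ and every $\Psi_\psi$, and is the only minimizer of $SMSPE$ and of each $\Psi_\psi$ with $\psi$ strictly increasing.

We write $\xi\prec\xi'$ if, for every $j$, the $j$ largest gaps of $\xi$ have total length at most that of the $j$ largest gaps of $\xi'$. Then $\sum f(d_i)\le\sum f(d_i')$ for convex $f$. The inequality is strict for strictly convex $f$, unless $\xi'$ is a rearrangement of $\xi$ (Marshall et al., 2011, Section 3.C). Every design satisfies $\xi^*\prec\xi$.

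### 5.1 A comparison result

Let $\mathcal S$ be the cone of continuous functions $\varphi:[0,\infty)^2\to[0,\infty)$ that are constant on the union of the two axes and are supermodular, that is,

$$\varphi(a',b')-\varphi(a',b)-\varphi(a,b')+\varphi(a,b)\ge0\qquad(a<a',\ b<b').$$

Let $\mathcal S_+$ consist of those for which this inequality is always strict. Taking $a=0$ or $b=0$ shows that members of $\mathcal S$ are nondecreasing in each variable.

**Lemma 5.1.**

*(i) If $\varphi\in\mathcal S$, then $\psi\circ\varphi\in\mathcal S$. If $\varphi\in\mathcal S_+$ and $\psi$ is strictly increasing, then $\psi\circ\varphi\in\mathcal S_+$.*

*(ii) If $\varphi\in\mathcal S$, then $d\mapsto\int_0^d\varphi(a,d-a)\,da$ is convex. It is strictly convex if $\varphi\in\mathcal S_+$.*

*(iii) Let $\xi\prec\xi'$, and let $\varphi\le\tilde\varphi$ belong to $\mathcal S_+$. Define functions on $[0,L]$ by $e(x_i+a)=\varphi(a,d_i-a)$ and $\tilde e(x_i'+a)=\tilde\varphi(a,d_i'-a)$. Then*

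$$\int_0^L\psi(e)\le\int_0^L\psi(\tilde e),\qquad \max e\le\max\tilde e .$$

*The first inequality is strict if $\psi$ is strictly increasing and $\xi'$ is not a rearrangement of $\xi$. The second is strict if $\max d_i<\max d_i'$.*

*Proof.* Part (i) is a standard composition rule (Topkis, 1998). Denote the values at the corners of a rectangle by $\varphi_{00},\varphi_{01},\varphi_{10},\varphi_{11}$. Monotonicity and then convexity of $\psi$ give

$$\psi(\varphi_{11})\ge\psi(\varphi_{01}+\varphi_{10}-\varphi_{00})\ge\psi(\varphi_{01})+\psi(\varphi_{10})-\psi(\varphi_{00}).$$

The first step is strict under the stronger assumptions.

For (ii), supermodularity provides a positive measure $\mu$ with $\varphi(a,b)=\varphi(0,0)+\mu((0,a]\times(0,b])$. By Fubini's theorem,

$$\int_0^d\varphi(a,d-a)\,da=\varphi(0,0)\,d+\iint(d-s-t)_+\,\mu(ds,dt).$$

This is convex in $d$. If $\varphi\in\mathcal S_+$, then $\mu$ charges every strip $\{d<s+t<d'\}$, so the convexity is strict.

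For (iii), let $H(d)=\int_0^d\psi(\tilde\varphi(a,d-a))\,da$. By (i) and (ii),

$$\int_0^L\psi(e)\le\sum_iH(d_i)\le\sum_iH(d_i')=\int_0^L\psi(\tilde e),$$

with strictness as stated. Finally, $\max_a\tilde\varphi(a,d-a)$ is attained at some $a\in(0,d)$, and $\tilde\varphi(a,\cdot)$ is strictly increasing for $a>0$. This maximum is thus strictly increasing in $d$. Since $\max d_i\le\max d_i'$, the second inequality follows. ∎

### 5.2 Optimal designs for real-root models with known parameters

**Theorem 5.1.** *Consider simple or ordinary cokriging in a real-root model, with any $L>0$ and $n\ge2$. If $\xi\prec\xi'$, then*

$$SMSPE(\xi)\le SMSPE(\xi')\qquad\text{and}\qquad\Psi_\psi(\xi)\le\Psi_\psi(\xi')$$

*for every convex nondecreasing $\psi$. The equispaced design is universally optimal. In particular, it is the unique G-optimal and the unique I-optimal design.*

*Proof.* The factors are independent and have separate mean parameters, so $\Omega(\xi)$ is diagonal. By Lemma 4.1, the prediction variance in each gap is

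$$\varphi_\xi(a,b)=\sum_{k=1}^K\ell_k^2\left[v_k(a,b)+\frac{\rho_k(a,b)^2}{\Omega_k(\xi)}\right],$$

where the subscript $k$ refers to the factor $Y_k$. The second term is absent in simple cokriging.

By Lemmas 4.2 and 4.3, $v_k$ and $\rho_k$ lie in $\mathcal S_+$. By Lemma 5.1(i), so does $\rho_k^2$. Hence $\varphi_\xi\in\mathcal S_+$ for every $\xi$.

Each $J_k$ is concave, so $\xi\prec\xi'$ implies $\Omega_k(\xi)\ge\Omega_k(\xi')$, and therefore $\varphi_\xi\le\varphi_{\xi'}$. Lemma 5.1(iii) gives both inequalities. Its conditions for strictness hold when $\xi=\xi^*\ne\xi'$ and $\psi$ is strictly increasing. ∎

**Remark 5.1.** Suppose that the end points are also free. Outside $[x_1,x_n]$ the simple predictor uses only the nearest site, so the interior sites affect the variance there only through $\Omega$. Equalizing the interior gaps therefore never worsens any of the criteria.

### 5.3 Optimal designs for real-root models with unknown parameters

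As in the pseudo-Bayesian approach of Dasgupta et al. (2022), we average the criterion over a prior. The prior may involve the number of factors, their orders, their zeros and their loadings. No independence or bounded support is needed.

**Theorem 5.2.** *For any prior on real-root models, $\xi^*$ minimizes $\mathbb E[SMSPE(\xi)]$ and every $\mathbb E[\Psi_\psi(\xi)]$, in simple and in ordinary cokriging. If the minimum is finite, the minimizer is unique for $SMSPE$ and for strictly increasing $\psi$.*

*Proof.* The inequalities of Theorem 5.1, including the strict ones, hold at every parameter value. Integrate them. ∎

### 5.4 Optimal designs for general Markov models

We now allow arbitrary $A$, $B$ and $c$ in Section 2. The covariances may oscillate, the cross-covariances may be asymmetric, and the variables may differ in smoothness. Supermodularity is no longer available. Instead, we compare points occupying the same relative position in their gaps.

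**Theorem 5.3.** *Consider any Markov cokriging model.*

*(i) In simple cokriging, $\xi^*$ is the unique G-optimal design for all $L$ and $n$.*

*(ii) There is $h_0>0$, depending only on $(A,B,c)$, such that $\xi^*$ is universally optimal for simple and ordinary cokriging whenever $L/(n-1)\le h_0$.*

*Proof.* Part (i) holds because $\max_av(a,d-a)$ is strictly increasing in $d$, by Lemma 4.2.

For (ii), fix $\xi\ne\xi^*$ and $t\in(0,1)$. Let $e_*(t)$ be the prediction variance of $\xi^*$ at relative position $t$ in a gap. By Lemma 4.1, it is the same in all gaps. We prove that, for small $h$,

$$\sum_i d_i\,MSPE_\xi(x_i+td_i)>L\,e_*(t).\tag{6}$$

Below, $c_0$, $C$ and $\delta$ are positive constants depending only on the model, and so is each bound imposed on $h$. The constants $c_0$ and $C$ may change from line to line.

*Step 1: a tangent inequality.* Put $N=\Omega(\xi)^{-1}$ in ordinary cokriging and $N=0$ in simple cokriging. In both cases $0\le N\le\Omega_0^{-1}$. Keeping $N$ fixed, define

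$$f(d)=\tau^{-\gamma}d\,\big[v+\rho^TN\rho\big]\big(td,(1-t)d\big).$$

For $d\le1$, Lemma 4.2 gives $f(d)=d^{\gamma+1}[V+d\operatorname{tr}(NR)]$. Hence there is $\delta\in(0,1]$ such that

$$f''(d)\ge c_0d^{\gamma-1},\qquad 0\le f'(d)\le Cd^\gamma\qquad(0<d\le\delta).$$

For $d>\delta$, monotonicity of $v$ gives $f(d)\ge d\,\delta^\gamma V(t,\delta)\ge c_0d$.

Let $h\le\delta/2$. Put $\eta(d)=(d-h)^2$ for $d\le\delta$, and $\eta(d)=d$ for $d>\delta$. For small $h$ and all $d>0$,

$$f(d)-f(h)-f'(h)(d-h)\ge c_0h^{\gamma-1}\eta(d).\tag{7}$$

Indeed, if $d\le\delta$, the left side equals $(d-h)^2\int_0^1(1-u)f''(h+u(d-h))\,du$, and $h+u(d-h)\ge(1-u)h$. If $d>\delta$, use $f(d)\ge c_0d$ together with

$$f(h)+f'(h)(d-h)\le f'(h)d\le Ch^\gamma d .$$

Let $S=\sum_i\eta(d_i)$, which is positive. Since $\sum_i(d_i-h)=0$, summing (7) gives

$$\sum_if(d_i)\ge(n-1)f(h)+c_0h^{\gamma-1}S.\tag{8}$$

For simple cokriging this proves (6).

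*Step 2: the effect of estimating the mean.* We have

$$\|J(d)-J(h)-J'(h)(d-h)\|\le C\eta(d),$$

by Taylor's theorem for $d\le\delta$ and by (3) for $d>\delta$. Summing gives $\|\Omega(\xi)-\Omega(\xi^*)\|\le CS$. For small $h$ we also have $\Omega(\xi^*)\ge(n-1)J(h)\ge(L/2)I$. Therefore

$$\|N-\Omega(\xi^*)^{-1}\|\le\|N\|\,\|\Omega(\xi)-\Omega(\xi^*)\|\,\|\Omega(\xi^*)^{-1}\|\le CS/L .$$

As $|\rho(th,(1-t)h)|^2\le C\tau^\gamma h^{\gamma+1}$, it follows that

$$(n-1)f(h)\ge\tau^{-\gamma}L\,e_*(t)-Ch^{\gamma+1}S .$$

Combining this with (8), the left side of (6) is at least

$$L\,e_*(t)+\tau^\gamma h^{\gamma-1}(c_0-Ch^2)S .$$

This proves (6) for $h\le h_0$.

*Step 3: the criteria.* Jensen's inequality with weights $d_i/L$, followed by (6), gives

$$\Psi_\psi(\xi)=\int_0^1\sum_id_i\,\psi\big(MSPE_\xi(x_i+td_i)\big)\,dt\ge L\int_0^1\psi(e_*(t))\,dt=\Psi_\psi(\xi^*).$$

The inequality is strict when $\psi$ is strictly increasing. Applying (6) at a maximizer of $e_*$ gives $SMSPE(\xi)>SMSPE(\xi^*)$. ∎

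### 5.5 Optimal designs on multidimensional grids

Let $Y_1,\dots,Y_K$ be independent fields on $\prod_{j=1}^s[0,L_j]$, with unit variances and constant means that are all known or all unknown. Suppose that the covariance of $Y_k$ is a product of $s$ one-dimensional correlation functions, the $j$th being that of a real-root factor of order $m_{kj}$. Let $Z_1=\sum_k\ell_kY_k$, with the $\ell_k$ not all zero.

At each node of a grid we record an invertible linear transformation of the derivatives $\partial^\alpha Y_k$ with $0\le\alpha_j<m_{kj}$. No derivatives are involved when all the factors are exponential. The levels in each coordinate include both end points, and the criteria are taken over the whole box.

**Theorem 5.4.** *Among grids with prescribed numbers of levels, the grid that is equispaced in every coordinate is universally optimal.*

*Proof.* For a one-dimensional factor $Y$, put

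$$\hat v=v/\operatorname{Var}Y,\qquad \hat\rho=p(0)\rho,\qquad\hat\Omega=p(0)^2\operatorname{Var}(Y)\,\Omega .$$

These are the quantities of Lemma 4.1 when the variance is one and the parameter is the mean. Strict monotonicity gives $0\le\hat v<1$. The number $1-\hat\rho$ is the sum of the simple cokriging weights on the two neighbouring values of $Y$, so it tends to zero as $a,b\to\infty$. Since $\hat\rho$ is nondecreasing, $0\le\hat\rho\le1$.

For each field, the covariance matrix, the covariance vector and the mean vector are Kronecker products. Thus (2) becomes

$$MSPE=\sum_k\ell_k^2\left[1-\prod_j(1-\hat v_{kj})+\frac{\big(1-\prod_j(1-\hat\rho_{kj})\big)^2}{\prod_j\hat\Omega_{kj}}\right],$$

without the last term if the means are known.

Fix the design and the prediction point in all coordinates except the $j$th. The $k$th bracket then has the form

$$1-P+P\hat v_{kj}+\frac{(1-T+T\hat\rho_{kj})^2}{M\,\hat\Omega_{kj}},\qquad 0<P\le1,\quad0\le T\le1,\quad M>0 .$$

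It lies in $\mathcal S_+$, and it does not increase when $\hat\Omega_{kj}$ is replaced by its equispaced value. So Lemma 5.1(iii) applies on every line parallel to the $j$th axis.

Now integrate over these lines, or maximize over them, noting that the maximum is attained. Equalizing an unequal coordinate design worsens no criterion, and it strictly improves $SMSPE$ and each $\Psi_\psi$ with $\psi$ strictly increasing. Treating the coordinates in turn completes the proof. ∎

### 5.6 Models for which the equispaced design is not optimal

The following theorem is proved in Appendix C. Part (a) shows that the spacing restriction in Theorem 5.3(ii) is needed. The other parts concern the convexity of $\psi$, the Markov property and the constant mean.

**Theorem 5.5.**

*(a) Observe a factor of order two together with its derivative. The equispaced design is I-optimal in simple cokriging for all $L$ and $n$ if and only if the zeros of $p$ are real.*

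*(b) Let $\psi\in C^2[0,\infty)$ satisfy $\psi''(\sigma)<0$ for some $\sigma>0$. For simple cokriging of a Matérn-3/2 process of variance $\sigma$ with its derivative, $\xi^*$ does not minimize $\Psi_\psi$ when $n\ge3$ and $h$ is large.*

*(c) Let $Z_1$ and $Z_2$ both have covariance $e^{-\theta|u|}$, with cross-covariance $\lambda e^{-\phi|u|}$ and $0<\phi\ne\theta$. For fixed $L$ and $n\ge4$, and all sufficiently small $\lambda\ne0$, $\xi^*$ is not G-optimal in simple cokriging.*

*(d) For an Ornstein–Uhlenbeck process on $[0,L]$ with an unknown polynomial trend of degree $k\ge1$, $\xi^*$ is not I-optimal for any sufficiently large $n$.*

The covariance in (c) has the form called NS2 by Li and Zimmerman (2015). Thus an exponential primary variable alone does not ensure that equispacing is optimal.

## 6 Illustration

Consider simple cokriging of a Matérn-3/2 process with its derivative, so that $p(z)=(z+\theta)^2$. For $\theta=1$, solving the boundary value problem gives

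$$w_d(x)=\frac{x\sinh d\,\sinh(d-x)-d(d-x)\sinh x}{\sinh^2d-d^2},\qquad \kappa(d)=\frac{2(d\cosh d-\sinh d)}{\sinh^2d-d^2}.\tag{9}$$

The function $w_d(a)-w_d(d-a)$ vanishes at $0$, $d/2$ and $d$, and hence nowhere else. By (4), the variance in a gap is largest at the midpoint. Integrating $\partial_d[v(d/2,d/2)]=w_d(d/2)^2$ and rescaling gives

$$SMSPE_{sck}(\xi)=\operatorname{Var}(Z_1)\,\frac{\sinh^2y-y^2}{\sinh y\cosh y+y},\qquad y=\frac\theta2\max_id_i .$$

The river network of Dasgupta et al. (2022) has 17 stations on $[0,1]$, with largest gap $0.20$. Under their exponential model with $\theta=17.12$, its G-efficiency is about $0.52$.

For comparison only, take the same $\theta$ in the present model, with unit variance. The maximum prediction variance is then $0.453$ for that network and $0.024$ for the equispaced design. The efficiency falls to about $0.05$, so uneven spacing is far more costly for the smoother response.

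## 7 Concluding remarks

The exact optimality of equispacing depends neither on a reduction to kriging nor on an exponential covariance. It holds at every spacing for real-root models, and at every sufficiently fine spacing for all Markov cokriging models. In both cases one design serves all increasing convex criteria.

The threshold $h_0$ has not been computed explicitly. The arguments also require the whole Markov state to be observed without error at each site. For polynomial trends and for non-Markov cross-covariances, Theorem 5.5 shows that the optimal design can differ from the equispaced one, but does not determine it.

## Appendix A. Proof of Lemma 4.2

Put $F(d)=\int_0^de^{Au}B\,du$. Writing out the projection $\Pi$ gives

$$
\begin{aligned}
v&=c^TQ(a)c-c^TQ(a)e^{A^Tb}Q(d)^{-1}e^{Ab}Q(a)c,\\
\rho^T&=c^TF(a)-c^TQ(a)e^{A^Tb}Q(d)^{-1}F(d),\\
J&=F(d)^TQ(d)^{-1}F(d).
\end{aligned}\tag{10}
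$$

Since $c^TQ(d)c>0$, the function $g$ is not identically zero. Let $k$ be its order of vanishing at $0$, and put $\gamma=2k+1$. By the Cayley–Hamilton theorem, $k\le q-1$. We first prove

$$C^{-1}\min(a,b)^\gamma\le v(a,b)\le C\min(a,b)^\gamma\qquad(a+b\le1).\tag{11}$$

Both $0$ and $g(a-\cdot)$ belong to $E$. Hence, for all $a$ and $b$,

$$v(a,b)\le\min\Big\{\int_0^a|g(u)|^2du,\ \int_0^b|g(-u)|^2du\Big\}.$$

This gives the upper bound in (11). With (3) and (10), it also shows that $v$ and $\rho$ are continuous and vanish on the axes.

For the lower bound, take $f\in E$ and $|\ell|\le1$. Each component of $u\mapsto f(a+\ell u)$ solves a monic linear differential equation of order $q$, whose constant coefficients are polynomials in $\ell$. The squared $L^2[0,1]$ norm of a solution is a positive definite form in its initial data. This form is continuous in $\ell$, so it is uniformly positive definite for $|\ell|\le1$. Consequently

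$$|\ell|^\gamma|f^{(k)}(a)|^2\le C\,\Big|\int_a^{a+\ell}|f|^2\Big| .$$

Now $\zeta$ equals some $f_1\in E$ on $[0,a]$ and some $f_2\in E$ on $(a,d]$, with $f_1-f_2=g(a-\cdot)$. Apply the last inequality to $f_1$ with $\ell=-a$, and to $f_2$ with $\ell=b$. This yields

$$0<|g^{(k)}(0)|^2\le C\min(a,b)^{-\gamma}\,v(a,b),$$

which completes the proof of (11).

By the Markov property, $v(a,b)$ is the variance of $Z_1(0)$ given $X$ outside $(-a,b)$. It is therefore nondecreasing in each variable, and positive by (11). In each variable it is also analytic and tends to zero at zero, so it is strictly increasing.

Write $\det Q(d)=d^\nu u(d)$, where $u$ is entire and positive on $[0,1]$. By (10), the function $\det Q(d)\cdot v(td,(1-t)d)$ is entire in $(t,d)$. Since $\tau d\le\min(a,b)\le2\tau d$, it is bounded by $Cd^{\nu+\gamma}\tau^\gamma$ on the open unit square. Its lower-order Taylor coefficients along the lines $d=0$, $t=0$ and $t=1$ must vanish, so it is divisible by $d^{\nu+\gamma}\tau^\gamma$. Thus $V$ is analytic on the closed square, and it is positive there by (11).

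The same argument applies to $(\det Q)^2\rho\rho^T$ and to $(\det Q)J$, using the bounds (3). Finally, $B^T$ is onto, so every $\beta$ equals $f(0)$ for some $f\in E$. Hence $\|\beta-\Pi\beta\|^2=O(d^3)$ and $J(d)=dI+O(d^3)$. ∎

## Appendix B. Proof of identities (4) and (5)

The calculation is a one-dimensional case of Hadamard's variation of a Green function. Call a function on $[-a,b]$ *clamped* if its derivatives of orders $0,\dots,m-1$ vanish at both ends.

A clamped solution of $\mathcal Lu=0$ satisfies $\int|p(\partial)u|^2=0$, so it is zero. Hence a solution of $\mathcal Lu=0$ is determined by its $2m$ boundary data, and depends smoothly on these data and on the end points.

Take $\beta=0$. Given the state at $-a$, the centred process is $p(\partial)^{-1}\dot W$ with zero initial data, so its reproducing kernel norm is $\|p(\partial)u\|_{L^2}$. Conditioning also on the state at $b$ restricts this space to the clamped functions. The conditional covariance of $Y$ is therefore the clamped Green function $G$ of $\mathcal L$.

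Integrating the equation for $Y$ shows that $W(b)-W(-a)$ equals $p(0)\int_{-a}^bY$ plus a linear function of the two end states. By Section 4, $\rho$ is the conditional covariance of this increment with $Y(0)$, and $d-J(d)$ is its conditional variance. Thus

$$v=G(0,0),\qquad \rho=p(0)\int G(0,y)\,dy,\qquad J(d)=d-p(0)^2\iint G .\tag{12}$$

Let $u$ be the clamped solution of $\mathcal Lu=f$, where $f$ is the Dirac mass at $0$ or the constant $1$. It is a fixed particular solution plus an element of $\ker\mathcal L$, so $\partial_au\in\ker\mathcal L$. Differentiating the boundary conditions gives, for $j<m$,

$$(\partial_au)^{(j)}(-a)=u^{(j+1)}(-a),\qquad(\partial_au)^{(j)}(b)=0 .$$

Hence $\partial_au(x)=u^{(m)}(-a)\,w_d(x+a)$.

Next integrate $\int w_d(y+a)\,\mathcal Lu(y)\,dy$ by parts. The boundary terms are products $w_d^{(i)}u^{(j)}$ with $i+j\le2m-1$. The only one that can be nonzero has $i=m-1$ and $j=m$ at $-a$, and it contributes $u^{(m)}(-a)$. Therefore

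$$\partial_au(x)=w_d(x+a)\int_{-a}^bw_d(y+a)f(y)\,dy .$$

With (12), this gives the formulas for $\partial_av$, $\partial_a\rho$ and $J'$. The formula for $\partial_bv$ follows by reflection, because $\mathcal L$ is even.

Finally, $\partial_dw_d$ lies in $\ker\mathcal L$. Its only possibly nonzero boundary datum is $(\partial_dw_d)^{(m-1)}(d)=-w_d^{(m)}(d)$. The function $\kappa(d)w_d(d-\cdot)$ has the same data, so the two coincide. ∎

## Appendix C. Proof of Theorem 5.5

For a single factor and $\psi\in C^2$, put $H(d)=\int_0^d\psi(v(d-b,b))\,db$. By (4),

$$H'(d)=\psi(0)+\int_0^d\psi'(v(a,d-a))\,w_d(a)^2\,da .$$

Differentiating again with (4) and (5), and using $w_d(d)=0$, gives

$$H''(d)=\int_0^d\big[\psi''(v)\,\pi_d(a)^2+2\kappa(d)\,\psi'(v)\,\pi_d(a)\big]\,da,\qquad\pi_d(a)=w_d(a)w_d(d-a).\tag{13}$$

If $H''(h)<0$ and $n\ge3$, then changing two gaps of $\xi^*$ to $h\pm\epsilon$ lowers $\Psi_\psi$ for small $\epsilon\ne0$.

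**Part (a).** Real zeros are covered by Theorem 5.1. Suppose that the zeros are $-\alpha\pm i\omega$, with $\alpha,\omega>0$, and put $\Delta=\omega^2\sinh^2\alpha d-\alpha^2\sin^2\omega d$. Checking the boundary conditions gives

$$w_d(x)=\frac{\omega\sinh\alpha d\,\sin\omega x\,\sinh\alpha(d-x)-\alpha\sin\omega d\,\sinh\alpha x\,\sin\omega(d-x)}{\Delta},$$

$$\kappa(d)=\frac{2\alpha\omega}{\Delta}\big[\alpha\cosh\alpha d\,\sin\omega d-\omega\sinh\alpha d\,\cos\omega d\big].$$

The function $\kappa$ changes sign between consecutive positive multiples of $\pi/\omega$. At its zeros $\tan\omega d=(\omega/\alpha)\tanh\alpha d$, so $|\cos\omega d|\ge\alpha/\sqrt{\alpha^2+\omega^2}$.

For large $d$ we have $w_d(x)=\omega^{-1}e^{-\alpha x}\sin\omega x+O(e^{-\alpha(2d-x)})$, uniformly on $[0,d]$. Hence

$$\int_0^d\pi_d=e^{-\alpha d}\Big[-\frac{d\cos\omega d}{2\omega^2}+O(1)\Big],$$

which is nonzero at all large zeros of $\kappa$. For $\psi(u)=u$, formula (13) reads $H''=2\kappa\int\pi_d$, so $H''$ takes negative values.

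**Part (b).** Rescale so that $\theta=1$. Then $\operatorname{Var}Y=1/4$, and we apply (13) to $\psi_1(u)=\psi(4\sigma u)$. By (9), for $d\ge2$,

$$0\le w_d(x)\le Cxe^{-x},\qquad\kappa(d)=O(de^{-d}).$$

For fixed $t\in(0,1)$, as $d\to\infty$, we have $w_d(td)\sim td\,e^{-td}$ and $v(td,(1-t)d)\to1/4$. The second term in (13) is $O(d^4e^{-2d})$. Dominated convergence applied to the first gives

$$d^{-5}e^{2d}H''(d)\longrightarrow\psi_1''(1/4)\int_0^1t^2(1-t)^2\,dt<0 .$$

**Part (c).** Comparing spectral densities shows that the covariance is valid for small $|\lambda|$. Let $P=(e^{-\theta|x_i-x_j|})$, and let $\lambda u_j(x)$ be the covariance of $Z_2(x_j)$ with the error of kriging $Z_1(x)$ from $Z_1$ alone. Conditioning first on the primary data and then on the secondary data gives

$$MSPE_{sck}(x)=MSPE_{\rm kriging}(x)-\lambda^2u(x)^TP^{-1}u(x)+O(\lambda^4).$$

Under $\xi^*$, the kriging variance has its only maximum in gap $i$ at the midpoint $y_i$. The two kriging weights there equal $1/(2\cosh(\theta h/2))$, so

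$$u_j(y_i)=e^{-\phi|y_i-x_j|}\Big[1-\frac{\cosh(\phi h/2)}{\cosh(\theta h/2)}\Big].$$

Put $s=e^{-\theta h}$ and $z=e^{-\phi h}$. Expanding the quadratic form in innovations, outwards from sites $i$ and $i+1$, shows that $\Gamma_i=u(y_i)^TP^{-1}u(y_i)$ is a fixed positive multiple of

$$\frac2{1+s}+\frac{(z-s)^2}{1-s^2}\Big[\sum_{j=0}^{i-2}z^{2j}+\sum_{j=0}^{n-2-i}z^{2j}\Big].$$

For $n\ge4$ this gives $\Gamma_2>\Gamma_1$. The maximum variance in gap $i$ is $\tanh(\theta h/2)-\lambda^2\Gamma_i+o(\lambda^2)$. For small $\lambda\neq0$, the maximum in gap 2 is therefore strictly below the overall maximum.

Shorten every other gap by $\epsilon$ and lengthen gap 2 accordingly. At $\lambda=0$, the variance at relative position $t$ in a shortened gap has a strictly negative $\epsilon$-derivative for $t$ near $1/2$. By continuity this remains true for small $\lambda$, and the maximizers remain near $t=1/2$. So $SMSPE$ decreases for small $\epsilon>0$.

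**Part (d).** Normalize the noise intensity to one. Let $f=(1,x,\dots,x^k)^T$ and $\tilde f=\theta^2f-f''$. Formula (2) still holds, with $\rho$ equal to $f$ minus its kriging interpolant. If $G_i$ is the Green function of gap $i$, then in that gap $\rho(x)=\int G_i(x,y)\tilde f(y)\,dy$.

Let $\Omega_\infty$ be the positive definite Gram matrix of $f$ in the reproducing kernel space on $[0,L]$. Since $\Omega$ is the Gram matrix of the interpolants, orthogonality gives

$$\Omega=\Omega_\infty-\sum_i\iint G_i(x,y)\tilde f(x)\tilde f(y)^T\,dx\,dy .$$

Rescale a gap with midpoint $y$ and length $d$ to $[0,1]$. Its Green function becomes $d[\min(s,t)-st+O(d^2)]$, with smooth dependence on $d$. The gap therefore contributes $d^5R_1(y,d)$ to $\mathcal R=\int_0^L\rho\rho^T$ and $d^3R_2(y,d)$ to $\Omega_\infty-\Omega$. Here $R_1$ and $R_2$ are smooth, and $R_1(y,0)=\tilde f(y)\tilde f(y)^T/120$.

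The integrated variance is its simple kriging value plus $\operatorname{tr}(\Omega^{-1}\mathcal R)$. Differentiate at $\xi^*$ with respect to an interior site $x_i$. The simple kriging part has derivative zero, because it is symmetric in the gaps. Also,

$$\Omega=\Omega_\infty+O(h^2),\qquad\partial_{x_i}\Omega=O(h^2),\qquad\mathcal R=O(h^4),$$

$$\partial_{x_i}\mathcal R=-4h^5\,\partial_yR_1(x_i,0)+O(h^6).$$

The derivative of the integrated variance is thus

$$-\frac{h^5}{30}\Lambda'(x_i)+O(h^6),\qquad\Lambda=\tilde f^T\Omega_\infty^{-1}\tilde f .$$

The polynomial $\Lambda$ has degree $2k\ge2$. Choosing $x_i$ near an interior point where $\Lambda'\ne0$ shows that $\xi^*$ is not a critical point for large $n$. ∎

## References

Antunes, D. J. and Hespanha, J. P. (2023). Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control. arXiv:2310.17031.

Baldi Antognini, A. and Zagoraiou, M. (2010). Exact optimal designs for computer experiments via Kriging metamodelling. *J. Statist. Plann. Inference* 140, 2607–2617.

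Baran, S., Sikolya, K. and Stehlík, M. (2015). Optimal designs for the methane flux in troposphere. *Chemometr. Intell. Lab. Syst.* 146, 407–417.

Chilès, J.-P. and Delfiner, P. (2012). *Geostatistics: Modeling Spatial Uncertainty*, 2nd ed. Wiley.

Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2022). Optimal designs for some bivariate cokriging models. *J. Statist. Plann. Inference* 221. arXiv:2004.13967.

Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2024). G-optimal grid designs for kriging models. arXiv:2111.06632.

Dette, H. and Solinus, R. (2026). Optimal sampling designs for spatio-temporal prediction. arXiv:2612.18430.

Doob, J. L. (1944). The elementary Gaussian processes. *Ann. Math. Statist.* 15, 229–282.

Eubank, R. L., Smith, P. L. and Smith, P. W. (1982). A note on optimal and asymptotically optimal designs for certain time series models. *Ann. Statist.* 10, 1295–1301.

Hájek, J. and Kimeldorf, G. (1974). Regression designs in autoregressive stochastic processes. *Ann. Statist.* 2, 520–527.

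Li, J. and Zimmerman, D. L. (2015). Model-based sampling design for multivariate geostatistics. *Technometrics* 57, 75–86.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Santin, G. (2022). Equally spaced points are optimal for Brownian Bridge kernel interpolation. arXiv:2210.15959.

Sikolya, K. and Baran, S. (2020). On the optimal designs for the prediction of complex Ornstein–Uhlenbeck processes. arXiv:1808.03444.

Topkis, D. M. (1998). *Supermodularity and Complementarity*. Princeton University Press.

Wahba, G. (1971). On the regression design problem of Sacks and Ylvisaker. *Ann. Math. Statist.* 42, 1035–1053.
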